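# The Price of Calibration: Quantization and Collapse in Scored Reporting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that is paid by a strictly proper score, and that also wants the approval its report controls, does not report its belief. Lovén and Tarkoma show that optimal screening brings this about. An auditor sees no beliefs and checks instead whether outcomes occur at the reported frequencies. We ask whether screening forces miscalibration in this statistical sense, for a binary outcome, a known stake in approval, a known smooth type density $f$ and a smooth score with generator $G$. Under non-decreasing approval rules it does. Under other rules it need not: perfect screening with exactly calibrated reports is possible if and only if a Lloyd–Max quantizer, grown from the reserve report, covers the types worth approving and costs none of them more than the stake. As the stake tends to zero, we obtain the frontier between welfare and expected calibration error as the value of a linear program. In that limit calibration is free if and only if $f/\sqrt{G''}$, over the types worth approving, is smallest at the threshold. Otherwise the loss does not vanish with the stake. With uniform types, calibrated rules keep in the limit all of the first-best gain under the Brier score. Under the log score they keep 38% of it at threshold $1/2$, and none of it at any threshold above $0.602$. The least calibration error that allows asymptotically perfect screening has a closed form.

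## 1 Introduction

A principal asks an agent how likely its action is to succeed, scores the answer against the outcome, and uses the same answer to decide whether the action may proceed. Lovén and Tarkoma [17] show that, unless the agent's stake in approval is too large, the principal can sort agents perfectly by approving every report at or above a *reserve*. They also show that every rule that sorts perfectly makes some agents misreport. They call the gap between report and belief miscalibration, and they expressly leave aside the statistical meaning of the word.

The statistical meaning is the one an auditor can test. A reliability diagram asks whether reports of $0.7$ are followed by success 70% of the time [7], and an agent can pass that test without reporting its belief. This paper asks whether a principal can screen while keeping the reports calibrated in that sense, and what doing so costs.

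### 1.1 The Question in One Instance

Take the running example of [17] with uniform beliefs. The score is the Brier score, the principal wants to approve beliefs above $0.4$, and approval is worth $0.09$ units of score. The reserve is $0.7$. If all reports at or above $0.7$ are approved, the beliefs in $(0.4,0.7)$ report $0.7$ and succeed only 55% of the time.

Now approve the report $0.7$ and no other. Every belief in $(0.4,1)$ reports $0.7$, and lower beliefs report truthfully. The decisions are the same as before, and reports of $0.7$ succeed exactly 70% of the time. Perfect screening and exact calibration coexist here, because the confident agents understate by enough to offset the others.

The example relies on a coincidence: the reserve equals the mean approved belief. The results below say when calibration can be achieved without that coincidence.

### 1.2 Contributions

Throughout, the outcome is binary, the score and the density are smooth, and the principal knows the density and the agent's stake $\lambda$.

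**Calibrated first best is a quantization condition.** A non-decreasing rule with calibrated reports screens nobody (Proposition 3.1). A calibrated first-best design exists exactly when an explicit chain of pools covers the types worth approving at an affordable cost (Theorem 3.2). For the Brier score and uniform types, the stake must be one of the values $((1-p_{\min})/2N)^2$, $N=1,2,\dots$, where $p_{\min}$ is the principal's threshold.

**At small stakes the frontier is a linear program.** Theorem 4.2 characterizes the limits, as $\lambda\to0$, of the screening achievable with calibration error at most $\eta\lambda$. It covers all approval rules and every $\eta\ge0$. Theorem 4.3 gives in closed form the least $\eta$ at which the first best is approached.

**The loss from exact calibration can be zero, partial or total.** In the small-stake limit it is zero exactly when $f/\sqrt{G''}$ is minimized over $[p_{\min},1)$ at $p_{\min}$ (Corollary 4.4). Theorem 4.5 gives a sufficient condition for total loss and, under a monotonicity hypothesis, the exact limiting value. In one Brier instance the loss is total at every stake (Proposition 3.5). So the score and the type distribution decide whether calibrated screening is possible, although neither affects whether unconstrained screening is possible at small stakes.

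**Removing calibration error costs accuracy.** Consider asymptotically first-best designs that cut the reserve rule's calibration error by a constant factor. They lose expected score of order $\lambda$, whereas the reserve rule loses order $\lambda^{3/2}$ (Corollary 4.7).

### 1.3 Related Work

**Scored reporting.** The agent's objective is due to Boutilier [5]. The design problem, the reserve and the critical slope are from [17]. The closest remark to our question is by Lovén, Do, Mehmood, Sah and Tarkoma [16]. They note that a constant report equal to the mean belief is statistically calibrated, and suggest that under this weaker notion their impossibility becomes a loss of screening welfare. They do not optimize over calibrated designs. We show that the loss can be zero and determine its small-stake limit. Arghal, Sarkar and Saeedi Bidokhti [1] study confidence reports disciplined by reputation, with no designed score or approval rule.

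**Strategic forecasters under calibration constraints.** In Guo and Shmaya [10], Jain and Perchet [12] and Feng and Tang [8], the forecaster faces a calibration penalty, test or budget. Here the forecaster ignores calibration. The principal must obtain it from the best responses of the individual types.

**Cheap talk with rewards.** Calibrated reports form an interval partition labelled by conditional means, as in Crawford and Sobel [6]. Austen-Smith and Banks [2] and Krishna and Morgan [13] support such partitions with burned money and with transfers, and our Lemma 2.2 is a standard envelope argument of that kind [21]. Bertomeu [4] expands the cheap-talk boundary recursion at small bias. In our problem the reward attached to a report is the approval probability, so it is bounded and is also what the principal is trying to get right.

**Quantization.** The centroid and indifference conditions are those of Lloyd [15] and Max [18]. Their Bregman form appears in [3, 22] and their role in common-interest signalling in [11]. Lemma A.1 is a local form of the cube-root law of Panter and Dite [20]. We claim none of these ideas. Our contribution is to show that this law constrains every approximately calibrated approval rule at small stakes, and to solve for its welfare consequences.

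## 2 Model

### 2.1 The Oversight Game

The agent privately observes a type $p\in(0,1)$ with density $f$. The outcome $\omega\in\{0,1\}$ has mean $p$ and is observed after every report. The score has a convex generator $G$, continuous on $[0,1]$. Reporting $r\in[0,1]$ forfeits expected score
$$D(p,r)=G(p)-G(r)-G'(r)(p-r),$$
defined by limits at $r\in\{0,1\}$. The Brier score has $G(p)=p^2$, and the log score has $G''(p)=1/(p(1-p))$. The *stake* $\lambda>0$ is the value of approval in units of score, written $\gamma/\beta$ in [17].

**Standing hypothesis.** On $(0,1)$, $G$ is $C^3$ with $\kappa:=G''>0$, and $f$ is $C^1$ and positive. Either $\kappa$ or $f$ may vanish or diverge at the endpoints.

**Definition 2.1 (Design).** A *design* is an approval rule $q:[0,1]\to[0,1]$ together with reports
$$\rho(p)\in\arg\max_r\{q(r)-D(p,r)/\lambda\}\qquad\text{for all }p\in(0,1).$$
Its *screening* is $\tau(p)=q(\rho(p))$ and its *rent* is $w(p)=\tau(p)-D(p,\rho(p))/\lambda$.

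Fix the break-even type $p_{\min}\in(0,1)$ and put $\pi(p)=(p-p_{\min})f(p)$. The principal's gain over rejecting everyone, and its first-best value, are
$$W=\int_0^1\tau\pi,\qquad W^*=\int_{p_{\min}}^1\pi .$$
A design is *first best* if $W=W^*$, that is, if $\tau=\mathbf 1\{p>p_{\min}\}$ almost everywhere. The *reserve* $r_0>p_{\min}$ solves $D(p_{\min},r_0)=\lambda$.

### 2.2 Calibration, Pools and Rent

The *expected calibration error* and the *score loss* of a design are
$$\mathrm{ECE}=\mathbb E\,\big|\rho(p)-\mathbb E[\omega\mid\rho(p)]\big|,\qquad S=\mathbb E\,D(p,\rho(p)).$$
A design is *calibrated* if $\mathrm{ECE}=0$. It is truthful almost everywhere only if $S=0$, which is a stronger requirement.

**Lemma 2.2 (Implementation).** *In every design, $\rho$ is non-decreasing, $w$ is locally Lipschitz, $0\le w\le\tau\le1$, and*
$$\lambda w'(p)=G'(\rho(p))-G'(p)\quad\text{a.e.}\tag{2.1}$$
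*Conversely, let $\rho:(0,1)\to(0,1)$ be non-decreasing and let $w\ge0$ be locally Lipschitz and satisfy (2.1). If $\tau:=w+D(p,\rho)/\lambda\le1$, then setting $q(\rho(p))=\tau(p)$, and $q=0$ at unused reports, defines a design.*

By (2.1), the best response is unique almost everywhere, so tie-breaking plays no role. A *pool* is a maximal interval of positive length on which $\rho$ is constant. Outside the pools the report reveals the type, so
$$\mathrm{ECE}=\sum_{\text{pools }I}\Big|\int_I(\rho-p)f\Big|+\int_{\text{unpooled}}|\rho-p|\,f.\tag{2.2}$$
A design is therefore calibrated exactly when each pool $I$ reports its *centroid* $\mathbb E[p\mid p\in I]$ and almost every other type is truthful.

## 3 Calibration at a Fixed Stake

### 3.1 Non-Decreasing Rules Are Miscalibrated

**Proposition 3.1.** *If $q$ is non-decreasing and the design is calibrated, then $\tau$ is constant almost everywhere.*

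*Proof.* A report below $p$ is strictly worse than the truth, so $\rho(p)\ge p$. Then (2.2) gives $\mathrm{ECE}=\mathbb E[\rho-p]$, and calibration forces $\rho=p$ almost everywhere. By (2.1) the rent is constant, and $\tau=w$ almost everywhere. ∎

When the reserve exists, every non-decreasing first-best rule induces the same reports as the *reserve rule* $\mathbf 1\{r\ge r_0\}$. The types in $(p_{\min},r_0)$ report $r_0$, and almost all others are truthful [17, Lemma 4.4 and Corollary 4.10]. Since $\kappa(p_{\min})(r_0-p_{\min})^2/2\sim\lambda$ as $\lambda\to0$, these rules have
$$\mathrm{ECE}\sim\frac{f(p_{\min})}{\kappa(p_{\min})}\,\lambda,\qquad S=\Theta(\lambda^{3/2}).\tag{3.1}$$

### 3.2 The Lloyd Chain

Start from $b_0=p_{\min}$ and the reserve $r_0$. Define $b_{k+1}\in(r_k,1]$ and then $r_{k+1}\in(b_{k+1},1)$ by
$$\mathbb E[p\mid b_k\le p\le b_{k+1}]=r_k,\qquad D(b_{k+1},r_{k+1})=D(b_{k+1},r_k).\tag{3.2}$$
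Each equation has at most one solution. Stop if $b_{k+1}=1$ or if an equation has no solution. We call the resulting sequence the *Lloyd chain*, and say that it *closes* if its cells $[b_k,b_{k+1}]$ cover $[p_{\min},1)$.

**Theorem 3.2 (Calibrated first best).** *A calibrated first-best design exists if and only if the reserve exists, the Lloyd chain closes, and $D(b_{k+1},r_k)\le\lambda$ for every cell. In that case the rule that approves exactly the reports $r_0,r_1,\dots$ is calibrated and first best. Every calibrated first-best design induces the same reports almost everywhere.*

*Intuition.* The marginal type must be indifferent about approval, which fixes the first report. Calibration then fixes where the first pool ends. The type at that end is not reporting truthfully, so its neighbours above must be pooled too. This continues up to the top of the type space, with no free parameter left.

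**Corollary 3.3 (The Brier score).** *Under the Brier score:*

1. *If $f$ is constant on $[p_{\min},1)$, a calibrated first-best design exists if and only if $(1-p_{\min})/(2\sqrt\lambda)$ is an integer.*
2. *If $f$ is non-decreasing on $[p_{\min},1)$, then for every $N\ge1$ there is a stake $\lambda_N$ at which such a design exists with $N$ approved reports, and $\lambda_N\to0$.*
3. *If $f$ is non-increasing and not constant on $[p_{\min},1)$, no such design exists at any stake.*

The example of Section 1.1 is case 1 with a single cell.

**Remark 3.4 (Slope).** In case 1 the same reports are induced by the continuous rule that equals $0$ below $p_{\min}$ and $\min_k(r-b_k)^2/\lambda$ above it. Its Lipschitz constant is $2/\sqrt\lambda$, the critical slope of [17]. In this case calibration needs no additional steepness.

### 3.3 Collapse at Every Stake

When the chain fails, much more than the exact first best can be lost.

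**Proposition 3.5.** *Take the Brier score, $f(p)=2(1-p)$ and $p_{\min}=1/2$. At every stake $\lambda>0$, every calibrated design has $W\le0$.*

In this instance the reserve rule earns $W^*=1/24$ whenever $\lambda\le1/4$. Once calibration is required, the principal can do no better than reject everyone, however little the agent cares about approval.

## 4 The Small-Stake Frontier

Exact closure of the chain is a knife-edge condition. For small stakes a robust description is available, based on
$$\phi=\Big(\frac f{\sqrt\kappa}\Big)^{2/3},\qquad \ell=\frac{\phi'}{\phi}.$$
The function $\sqrt\kappa$ is the unnormalized Jeffreys prior of the score. It is uniform for the Brier score and is the arcsine law for the log score.

By (3.1), the natural scale of calibration error is $\lambda$. For $0\le\eta<\infty$ put
$$V_\lambda(\eta)=\sup\{W:\ \text{designs at stake }\lambda\text{ with }\mathrm{ECE}\le\eta\lambda\}.$$
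Thus $V_\lambda(0)$ is the value of exactly calibrated screening.

### 4.1 The Limit Program

**Definition 4.1 (Limit design).** A *limit design* is a pair of measurable functions $(\tau,u)$ on $(0,1)$ with $0\le u\le\tau\le1$ almost everywhere and $u$ of locally bounded variation. Its *defect* $\sigma$ and its *cost* $\mathcal E$ are
$$d\sigma=du-(\tau-u)\,\ell\,dp,\qquad \mathcal E=\int\frac f\kappa\,d|\sigma| .$$

We write $\rightharpoonup$ for weak-$*$ convergence in $L^\infty(0,1)$.

**Theorem 4.2 (The frontier).** *Fix $0\le\eta<\infty$.*

1. *Take designs at stakes $\lambda_n\to0$ with $\limsup\mathrm{ECE}_n/\lambda_n\le\eta$. Along a subsequence,*
$$\tau_n\rightharpoonup\tau,\qquad D(p,\rho_n(p))/\lambda_n\rightharpoonup(\tau-u)/3,$$
*where $(\tau,u)$ is a limit design of cost at most $\eta$.*
2. *For every limit design $(\tau,u)$ of cost at most $\eta$, there are designs with $\mathrm{ECE}\le\eta\lambda$ whose screenings satisfy $\tau_\lambda\rightharpoonup\tau$ as $\lambda\to0$. For $\eta=0$ these designs are exactly calibrated.*
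3. *Consequently*
$$\lim_{\lambda\to0}V_\lambda(\eta)=V(\eta):=\max\Big\{\int\tau\pi:\ (\tau,u)\text{ a limit design with }\mathcal E\le\eta\Big\}.$$

*Intuition.* Read $u$ as the rent of a type on the edge of a pool, so that $\tau-u$ is what this type pays in score. Where $\phi$ falls, a pool that reports its centroid charges its top type more than its bottom type, and the rent falls across the pool. Each pool changes the rent by order $\sqrt\lambda$ and there are order $\lambda^{-1/2}$ pools, so the total change does not depend on the stake. The rent cannot become negative, because the agent can always tell the truth. The principal must therefore build up rent among lower types, stop approving, or accept some calibration error.

### 4.2 The Critical Calibration Error

Put $\psi=f/(\kappa\phi)=(f/\kappa^2)^{1/3}$. For a continuous function $g$, write $\underline g(p)=\min_{[p_{\min},p]}g$ for its running minimum above the threshold.

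**Theorem 4.3 (The least error compatible with first best).** *$V(\eta)=W^*$ if and only if*
$$\eta\ \ge\ \eta^*:=\int_{[p_{\min},1)}\underline\psi\;d(-\underline\phi).$$
*Under the Brier score,*
$$\eta^*=\tfrac13\Big(f(p_{\min})-\inf_{[p_{\min},1)}f\Big).$$

Under the Brier score the reserve rule has constant $f(p_{\min})/2$ in (3.1). Dropping monotonicity therefore always removes at least a third of its calibration error, at a welfare cost that vanishes with the stake.

**Corollary 4.4 (When calibration is free).** *$V(0)=W^*$ if and only if*
$$\frac{f(p)}{\sqrt{G''(p)}}\ \ge\ \frac{f(p_{\min})}{\sqrt{G''(p_{\min})}}\qquad\text{for all }p\in[p_{\min},1).$$
*If this fails, designs with $\mathrm{ECE}=o(\lambda)$ stay bounded away from $W^*$ as $\lambda\to0$.*

Under the log score the condition fails at every threshold for every bounded density, because the left side tends to $0$ as $p\to1$. On the other hand, for any bounded $f$ the score with $G''=f^2$ satisfies it at every threshold.

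### 4.3 The Value of Exact Calibration

Let $L(p)=-\int_0^p\pi$, the principal's loss from approving all types below $p$.

**Theorem 4.5 (Total and partial loss).**

1. *If $L/\phi$ is non-decreasing on $(0,1)$, then $V(0)=0$.*
2. *Suppose $L/\phi$ is non-decreasing on $(0,p_{\min}]$ and $\phi$ is non-increasing on $[p_{\min},1)$. Let $Y=L$ on $(0,p_{\min}]$, and continue $Y$ by*
$$Y'=\max\{-\pi,\ \ell Y\}.$$
*Then $V(0)=Y(1^-)-L(1)$. In this case the condition in part 1 is also necessary for $V(0)=0$.*

The hypothesis of part 2 holds in particular whenever $\phi$ is non-increasing on $(0,1)$.

**Example 4.6 (Uniform types).** Let $f\equiv1$.

| Score | Threshold | $V(0)/W^*$ | $\eta^*$ | Reserve rule's $\lim\mathrm{ECE}/\lambda$ |
|---|---|---|---|---|
| Brier | any | $1$ | $0$ | $1/2$ |
| log | $1/2$ | $2/(3\sqrt3)\approx0.385$ | $1/12$ | $1/4$ |
| log | $\ge\frac{11}2-2\sqrt6\approx0.601$ | $0$ | $p_{\min}(1-p_{\min})/3$ | $p_{\min}(1-p_{\min})$ |

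In the middle row, an optimal limit design approves the types below $1/2$ with probability $1-1/\sqrt3$. It approves the types in $(1/2,b)$ with certainty, where $b\approx0.949$ solves $b(1-b)=1/(12\sqrt3)$. It rejects the types above $b$. So the optimal calibrated design rejects the most confident agents.

### 4.4 The Cost in Accuracy

**Corollary 4.7.** *Take designs at stakes $\lambda_n\to0$ with $W_n\to W^*$.*

1. *If $\limsup\mathrm{ECE}_n/\lambda_n<f(p_{\min})/\kappa(p_{\min})$, then $\liminf S_n/\lambda_n>0$.*
2. *If $\mathrm{ECE}_n=o(\lambda_n)$, then*
$$\frac{S_n}{\lambda_n}\to\frac13\int_{p_{\min}}^1\frac{\phi(p_{\min})}{\phi(p)}\,f(p)\,dp .$$

With uniform types and the Brier score, the average approved agent thus gives up a third of its stake in score. In the example of Section 1.1, moving from the reserve rule to the calibrated rule lowers the ECE from $0.045$ to $0$ and raises the score loss from $0.009$ to $0.018$.

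## 5 Discussion

### 5.1 What a Calibration Audit Measures

Murphy's decomposition [19] splits forecast quality into reliability and resolution. The designs constructed here improve reliability by giving up resolution, and by Corollary 4.7 their expected score is worse at small stakes. An auditor who compared only calibration errors would prefer them to the reserve rule, although they make the same decisions in the limit and give less accurate reports.

A strict audit can also destroy the gain from screening, as Proposition 3.5 and Example 4.6 show. In the small-stake limit that danger comes from strictness relative to the stake. A tolerance of $\eta^*\lambda$ restores the first best, and no smaller multiple of $\lambda$ does.

### 5.2 Open Questions

Theorem 4.2 gives no rate of convergence, and we have not found the optimal calibrated design at a general fixed stake. Our constructions use the density, whereas the reserve rule does not, so their performance under an estimated density remains to be studied. With three or more outcomes the pools become multi-dimensional cells, and the one-dimensional argument given here does not apply.

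## 6 Conclusion

Optimal screening forces reports away from beliefs, but it need not force them away from observed frequencies. At a fixed stake, calibration and perfect screening are compatible exactly when the Lloyd chain from the reserve closes at an affordable cost. At small stakes the ratio $f/\sqrt{G''}$ decides whether they are asymptotically compatible. When they are not, the welfare loss persists as the stake vanishes, and it can be the entire gain from screening.

## Notation Summary

| Symbol | Meaning |
|---|---|
| $G,\ \kappa,\ D$ | Generator, curvature and divergence of the score |
| $\lambda,\ p_{\min},\ r_0$ | Stake, threshold and reserve |
| $q,\ \rho,\ \tau,\ w$ | Approval rule, report, screening and rent |
| $\pi,\ L$ | $(p-p_{\min})f$ and $-\int_0^p\pi$ |
| $W,\ \mathrm{ECE},\ S$ | Gain, calibration error and score loss |
| $\phi,\ \ell,\ \psi$ | $(f^2/\kappa)^{1/3}$, $\phi'/\phi$ and $(f/\kappa^2)^{1/3}$ |
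| $u,\ \sigma,\ \mathcal E$ | Edge rent, defect and cost of a limit design |
| $V(\eta),\ \eta^*$ | Limit frontier and critical calibration error |

## Appendix A Proofs

The proofs follow the order of the text, after one estimate that is used twice.

**Lemma A.1 (One calibrated cell).** *Let $[b,b']$ have centroid $r$ and length $\Delta$. As $\Delta\to0$, uniformly for cells in a compact subset of $(0,1)$,*
$$r-b=\frac\Delta2+O(\Delta^2),\qquad \log\frac{\phi(b')\,D(b',r)}{\phi(b)\,D(b,r)}=o(\Delta).$$

*Proof.* Put $a=r-b$ and $a'=b'-r$, and evaluate $f$, $\kappa$ and their derivatives at $r$. The centroid condition is
$$0=\int_{-a}^{a'}s\,f(r+s)\,ds=f\,\frac{a'^2-a^2}2+f'\,\frac{a'^3+a^3}3+o(\Delta^3).$$
Since $a'^2-a^2=\Delta(a'-a)$, both $a$ and $a'$ equal $\Delta/2+O(\Delta^2)$. Substituting back gives $a'^2-a^2=-(f'/f)\Delta^3/6+o(\Delta^3)$. Hence $\log(a'^2/a^2)=-\frac23(f'/f)\Delta+o(\Delta)$.

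Taylor's formula gives $D(r+s,r)=\frac12\kappa s^2\big(1+\frac{\kappa'}{3\kappa}s+o(s)\big)$. Therefore
$$\log\frac{D(b',r)}{D(b,r)}=\Big(\frac{\kappa'}{3\kappa}-\frac{2f'}{3f}\Big)\Delta+o(\Delta)=-\ell(r)\Delta+o(\Delta).$$
Finally, $\log(\phi(b')/\phi(b))=\ell(r)\Delta+o(\Delta)$. ∎

### A.1 Lemma 2.2

Put $U=\lambda w+G$. In a design,
$$U(p)=\max_r\{\lambda q(r)+G(r)+G'(r)(p-r)\},$$
where an endpoint report with infinite $G'$ is never chosen. So $U$ is finite and convex, and $G'(\rho(p))$ is a subgradient at $p$. This gives the monotonicity of $\rho$, the local Lipschitz property and (2.1). The truthful report gives $w(p)\ge q(p)\ge0$.

Conversely, (2.1) and the monotonicity of $\rho$ make $U$ convex with subgradient $G'(\rho(s))$ at every $s$. Hence for all $p$ and $s$,
$$\lambda\tau(s)-D(p,\rho(s))=U(s)+G'(\rho(s))(p-s)-G(p)\le\lambda w(p).$$
If $\rho(s)=\rho(p)$, this inequality and its mirror image give $\tau(s)=\tau(p)$, so $q$ is well defined. The inequality also says that no used report beats $\rho(p)$. An unused report pays at most $0\le w(p)$. ∎

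We apply the converse only to successions of truthful stretches and pools, each pool having its report in its own closure. On a truthful stretch $w$ is constant. On a pool with report $r$ and approval $t$, the rent $w=t-D(p,r)/\lambda$ is concave. So it suffices to check that $t\le1$, that $w$ is continuous, and that $w\ge0$ at the ends of each piece.

### A.2 Theorem 3.2, Corollary 3.3 and Remark 3.4

*Proof of Theorem 3.2.*

*Step 1 (sufficiency).* Let the types below $p_{\min}$ be truthful with $w=0$. Let those in $[b_k,b_{k+1})$ report $r_k$ with approval $1$. The reserve equation and (3.2) make $w$ continuous, and the bound $D(b_{k+1},r_k)\le\lambda$ makes it non-negative. Lemma 2.2 gives a design. It is first best, and it is calibrated by (2.2).

*Step 2 (one pool forces the next).* Assume a calibrated first-best design. Below $p_{\min}$ we have $0\le w\le\tau=0$ almost everywhere. So $w(p_{\min})=0$, and almost all of these types are truthful.

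Let $b\in[p_{\min},1)$ satisfy $w(b)<1$ and lie in the interior of no pool. We claim that a pool begins at $b$. For almost every $p$ in some interval $(b,b+\varepsilon)$, the loss $D(p,\rho(p))=\lambda(1-w(p))$ is bounded away from zero. Hence $|\rho(p)-p|\ge\delta$ for some $\delta>0$. By calibration, almost every such type lies in a pool that also contains its report, and this pool has length at least $\delta$. So finitely many pools cover almost all of $(b,b+\varepsilon)$, and one of them begins at $b$.

*Step 3 (the pools are the chain).* Apply the claim at $p_{\min}$. The resulting pool reports its centroid and has approval $1$. Since $w(p_{\min})=0$, that report is the reserve.

At the right end $b_{k+1}$ of a pool, $w=1-D(b_{k+1},r_k)/\lambda$ lies in $[0,1)$, with $w$ read as a limit if $b_{k+1}=1$. This gives the bound in the theorem. If $b_{k+1}<1$, the claim applies again, and continuity of $w$ gives the second equation of (3.2). By induction the pools are the cells of the chain.

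*Step 4 (closure).* Suppose the chain is infinite and $b_k\to\bar b<1$. Put $h_k=D(b_k,r_k)$, so that $h_{k+1}=D(b_{k+1},r_k)$. The cell lengths are summable, so by Lemma A.1 the sequence $\log(\phi(b_k)h_k)$ converges. But $h_k\to0$ because the cells shrink, a contradiction. ∎

*Proof of Corollary 3.3.* Under the Brier score, $r_0-b_0=\sqrt\lambda$ and $r_{k+1}-b_{k+1}=b_{k+1}-r_k$.

In case 1 centroids are midpoints. Every cell then has length $2\sqrt\lambda$, and the claim follows.

In case 3 centroids lie weakly left of midpoints, so $b_{k+1}-r_k\ge r_k-b_k$. If the chain closes, $f$ is non-constant on some cell, and there the inequality is strict. On that cell $D(b_{k+1},r_k)>\lambda$.

In case 2 take a mean-square optimal $N$-point quantizer of the type distribution conditioned on $[p_{\min},1]$. Such a quantizer exists, its points are the centroids of their cells, and its cell boundaries are the midpoints between consecutive points [9, 15]. It is therefore the Lloyd chain for $\lambda_N=(r_0-p_{\min})^2$. Centroids now lie weakly right of midpoints, so $D(b_{k+1},r_k)\le\lambda_N$ for every $k$. The optimal distortion tends to zero as $N\to\infty$, and it is at least a fixed multiple of $\int_{p_{\min}}^{r_0}(r_0-p)^2f$. Hence $\lambda_N\to0$. ∎

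*Proof of Remark 3.4.* The continuous rule equals $1$ at each $r_k$. For $p=\theta b_k+(1-\theta)b_{k+1}$ with $\theta\in[0,1]$, and any report $r$,
$$\lambda q(r)\le\theta(r-b_k)^2+(1-\theta)(r-b_{k+1})^2=(r-p)^2+\lambda-(r_k-p)^2 .$$
So $r_k$ remains optimal. For $p<p_{\min}$ we have $\lambda q(r)\le(r-p)^2$, so the truth remains optimal. ∎

### A.3 Proposition 3.5

Here $\pi(p)=(2p-1)(1-p)\le1/8$. The function $L=-\int_0^p\pi$ increases on $[0,1/2]$ and then decreases to $L(1)=1/6$.

*Step 1 (an identity).* Under the Brier score $w$ is Lipschitz on $[0,1]$. In a calibrated design, $\tau\pi+(wL)'=(\tau-w)\pi+w'L$ vanishes almost everywhere off the pools. On a pool $[b,b']$ with report $r$ it integrates to $[(w-\tau)L]_b^{b'}$. Therefore
$$W=-w(1)L(1)+\frac1\lambda\sum_{\text{pools}}\big[(r-b)^2L(b)-(b'-r)^2L(b')\big].$$

*Step 2 (each bracket is non-positive).* Put $s=(1-b')/(1-b)\in[0,1)$. The centroid of a trapezoid gives
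$$\Big(\frac{b'-r}{r-b}\Big)^2=\Big(\frac{2+s}{1+2s}\Big)^2\ge1+\frac23(1-s).$$
If $b'\le1/2$, then $L(b)\le L(b')$ and we are done. Otherwise put $\hat b=\max\{b,1/2\}$. Then
$$L(b)-L(b')\le\frac{b'-\hat b}8=\frac{1-\hat b}8\Big(1-\frac{1-b'}{1-\hat b}\Big)\le\frac{1-s}{16}.$$
Since $L(b')\ge1/6$, we get $L(b)/L(b')\le1+\frac38(1-s)$, which suffices. ∎

### A.4 Theorem 4.2, part 1

Write $d=\rho_n(p)-p$ and $x_n=D(p,\rho_n)/\lambda_n=\tau_n-w_n\in[0,1]$. Pass to a subsequence with $\tau_n\rightharpoonup\tau$ and $x_n\rightharpoonup x$, and put $u=\tau-3x$. Then $u\le\tau\le1$. We must prove the cost bound and $u\ge0$. We drop the index on $\lambda$.

*Step 1 (local expansions).* We have $D(p,\rho_n)\le\lambda$, and $D$ increases as either argument moves away from the other. So $d=O(\sqrt\lambda)$, uniformly over types for which either $p$ or $\rho_n(p)$ lies in a given compact subset of $(0,1)$. On such sets, Taylor's formula and (2.1) give
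$$\lambda x_n=\tfrac12\kappa d^2+o(\lambda),\qquad \lambda w_n'=\kappa d+\tfrac12\kappa'd^2+o(\lambda),$$
with $\kappa$ and $\kappa'$ evaluated at $p$. Equivalently,
$$\frac{d^2}\lambda=\frac{2x_n}\kappa+o(1),\qquad \frac d\lambda=\frac{w_n'}\kappa-\frac{\kappa'x_n}{\kappa^2}+o(1).\tag{A.1}$$

*Step 2 (testing calibration).* Take $\zeta\in C_c^1(0,1)$ and put $g=\zeta\kappa/f\in C^1_c(0,1)$. Conditioning on the report gives
$$\big|\mathbb E[g(\rho_n)\,d]\big|\le\|g\|_\infty\,\mathrm{ECE}_n .$$
We have $g(\rho_n)d=g(p)d+g'(p)d^2+o(\lambda)$ uniformly, and all terms vanish outside a fixed compact set. Also $g'f/\kappa=\zeta'+\zeta(\kappa'/\kappa-f'/f)$ and $\kappa'/\kappa-2f'/f=-3\ell$. Hence (A.1) yields
$$\frac{\mathbb E[g(\rho_n)d]}\lambda=\int\big(\zeta w_n'+2\zeta'x_n-3\ell\zeta x_n\big)+o(1)=-\int\big(\zeta'(\tau_n-3x_n)+3\ell\zeta x_n\big)+o(1).$$
In the limit,
$$\Big|\int\zeta'u+\int\zeta(\tau-u)\ell\Big|\le\eta\,\|\zeta\kappa/f\|_\infty .$$
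By the Riesz representation theorem, the distribution $\sigma=u'-(\tau-u)\ell$ is a Radon measure with $\int(f/\kappa)\,d|\sigma|\le\eta$. In particular $u$ has locally bounded variation.

*Step 3 (the rent is non-negative).* Fix a compact interval $K\subset(0,1)$, and let $C$ denote constants that depend on $K$ but not on $n$. By Step 1, pools that meet $K$ have length $O(\sqrt\lambda)$. So the at most two pools that cross its ends contribute $o(1)$ to $\int_Kx_n$.

On the unpooled part of $K$ we have $x_n\le C|d|/\sqrt\lambda$. By (2.2), this part contributes at most $C\,\mathrm{ECE}_n/\sqrt\lambda=o(1)$.

Now let $I\subset K$ be a pool with report $r$ and approval $t$. Let $d_0,d_1$ be the values of $r-p$ at its ends, and put $\bar d_I=(d_0+d_1)/2$. Since $w_n\ge0$ at both ends,
$$\tfrac12\kappa(r)\max(d_0^2,d_1^2)\le\lambda t+o(\lambda).$$
The Lebesgue average of $d^2$ over $I$ is
$$\frac{4\bar d_I^{\,2}-d_0d_1}3\le\frac{4\bar d_I^{\,2}+\max(d_0^2,d_1^2)}3 .$$
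Hence, uniformly over these pools,
$$\int_Ix_n\le|I|\Big(\frac t3+\frac{C\bar d_I^{\,2}}\lambda+o(1)\Big).$$
On $I$, both $d$ and the oscillation of $f$ are $O(\sqrt\lambda)$. So
$$|I|\,|\bar d_I|=\Big|\int_Id\Big|\le C\Big|\int_Id\,f\Big|+C|I|\lambda .$$
Using $|\bar d_I|\le C\sqrt\lambda$ and (2.2),
$$\frac1\lambda\sum_I|I|\,\bar d_I^{\,2}\le\frac{C(\mathrm{ECE}_n+\lambda)}{\sqrt\lambda}=o(1).$$
Altogether $\int_Kx\le\frac13\int_K\tau$. Since $K$ is arbitrary, $u=\tau-3x\ge0$ almost everywhere. ∎

### A.5 Theorem 4.2, parts 2 and 3

Call $\tau$ *attainable* if the conclusion of part 2 holds for it. The weak-$*$ topology on $\{0\le\tau\le1\}$ is metrizable, and a constant rule gives a calibrated design at every stake. Attainability thus means that the distance from $\tau$ to the set of screenings with $\mathrm{ECE}\le\eta\lambda$ tends to zero as $\lambda\to0$. So the attainable functions form a closed set, and we may replace $(\tau,u)$ by approximations.

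*Step 1 (slack).* Replace $(\tau,u)$ by $(1-\varepsilon)(\tau,u)+\varepsilon(\frac12,\frac12)$. This multiplies $\sigma$ by $1-\varepsilon$ and keeps $u$ in $[\varepsilon/2,1-\varepsilon/2]$.

Next choose a large compact interval $K=[c,c']\subset(0,1)$ whose ends are continuity points of $u$. Set $\tau=u=u(c)$ to its left and $\tau=u=u(c')$ to its right. This restricts $\sigma$ to $K$. Both changes can be made arbitrarily small in $L^1$. Afterwards either $\sigma=0$, or $\eta>0$ and the cost is strictly below $\eta$.

*Step 2 (reduction to finitely many pieces).* Put $v=1-u$, taken right-continuous, and $\alpha=(\tau-u)/v\in[0,1]$. Then $\tau=1-(1-\alpha)v$, and on $K$
$$v(p)=v(c)-\int_c^p\alpha\ell v-\sigma([c,p]).\tag{A.2}$$
Choose indicators $\alpha_j$ of finite unions of intervals with $\alpha_j\rightharpoonup\alpha$ on $K$.

Cut $K$ at finitely many points so that each open gap has length at most $1/j$ and $|\sigma|$-mass at most $1/j$. Form $\sigma_j$ by keeping the atoms at the cuts and moving the signed mass of each gap to its midpoint. Then $\sigma_j([c,p])\to\sigma([c,p])$ uniformly in $p$, and
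$$\limsup_j\int\frac f\kappa\,d|\sigma_j|\le\int\frac f\kappa\,d|\sigma| .$$

Let $v_j$ solve (A.2) with $(\alpha_j,\sigma_j)$ and the same initial value, and extend it by constants outside $K$. The functions $p\mapsto\int_c^p(\alpha_j-\alpha)\ell v$ are equi-Lipschitz and tend to zero pointwise, hence uniformly. Gronwall's inequality then gives $v_j\to v$ uniformly. So $1-(1-\alpha_j)v_j\rightharpoonup\tau$, where $\alpha_j=0$ outside $K$.

We may therefore assume that $u$ stays in a compact subset of $(0,1)$ and that the limit design consists of finitely many pieces of three kinds:

- **(T)** an interval on which $\tau=u$ is constant;
- **(L)** an interval in $K$ on which $\tau=1$ and $\phi\,(1-u)$ is constant;
- **(J)** a point of $K$ at which $u$ jumps by $J\ne0$.

The first and last pieces are of kind (T). If $\eta=0$ there are no jumps. Otherwise the sum of $(f/\kappa)|J|$ over the jumps is strictly below $\eta$.

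*Step 3 (realizing the pieces).* Build $\rho$ and $w$ from left to right, starting with the rent $u(0^+)$. Keep track of the current type $b$ and the current rent $\hat w$. We show by induction that, after each piece, both are within $o(1)$ of the values prescribed by the limit design.

For a piece (T), let the types be truthful up to the end of the interval. The rent does not change.

For a piece (L), choose $r>b$ with $D(b,r)=\lambda(1-\hat w)$. Choose $b'$ so that $[b,b']$ has centroid $r$, and pool this cell at $r$ with approval $1$. The new rent is $1-D(b',r)/\lambda$. Repeat until the end of the interval is passed.

As long as $\hat w$ stays in a fixed compact subset of $(0,1)$, Lemma A.1 and the intermediate value theorem show that $b'$ exists for small $\lambda$ and that $b'-b\asymp\sqrt\lambda$. By the same lemma, each cell changes $\log[\phi(b)(1-\hat w)]$ by $o(b'-b)$, uniformly. The total change is therefore $o(1)$. So $\hat w$ stays within $o(1)$ of the solution of $\phi\,(1-u)=\text{const}$. In particular it never leaves a slightly enlarged compact subset of $(0,1)$, and the construction runs to the end of the piece.

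For a jump $J>0$, choose $b'>b$ with $D(b,b')=\lambda J$, and pool $[b,b']$ at the report $b'$ with approval $\hat w+J$. For a jump $J<0$, choose $b'>b$ with $D(b',b)=\lambda|J|$, and pool $[b,b']$ at the report $b$ with approval $\hat w$. In both cases the rent changes by exactly $J$, and $\kappa(b)(b'-b)^2/2\sim\lambda|J|$. So this pool contributes
$$(1+o(1))\,\frac{f(b)(b'-b)^2}2=(1+o(1))\,\lambda\,\frac{f(b)}{\kappa(b)}\,|J|$$
to (2.2).

For small $\lambda$, Lemma 2.2 turns the construction into a design. Only the jump pools contribute to its calibration error, so $\mathrm{ECE}\le\eta\lambda$, and the error is zero when $\eta=0$. Its screening converges to $\tau$ in $L^1$. This proves part 2.

*Step 4 (the value).* Since $\pi\in L^1$, the gain is weak-$*$ continuous in $\tau$. By part 2, $\liminf V_\lambda(\eta)$ is at least the supremum of $\int\tau\pi$ over limit designs of cost at most $\eta$. Part 1, applied to nearly optimal designs, gives such a limit design with value $\limsup V_\lambda(\eta)$. This proves part 3, including attainment of the maximum. ∎

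### A.6 Theorem 4.3 and its corollaries

*Proof of Theorem 4.3.* The maximum defining $V(\eta)$ is attained. So we need the least cost of a limit design with $\tau=\mathbf 1\{p>p_{\min}\}$. Such a design has $u=0$ below $p_{\min}$.

Put $z=\phi\,(1-u)$, taken right-continuous. Then $z(p_{\min}^-)=\phi(p_{\min})$, and on $[p_{\min},1)$ we have $0\le z\le\phi$ and $dz=-\phi\,d\sigma$. Hence
$$\mathcal E=\int_{[p_{\min},1)}\psi\,|dz| .$$
Conversely, every $z$ of locally bounded variation with these properties defines such a design. Let $B(p)=\phi(p_{\min})-\underline\phi(p)$, a continuous non-decreasing function.

*Step 1 (lower bound).* Since $z\le\phi$, we have $|dz|([p_{\min},p])\ge B(p)$ for every $p$. The function $\underline\psi$ is non-negative and non-increasing, so its superlevel sets are initial intervals. Integrating over them gives
$$\mathcal E\ge\int\underline\psi\,|dz|\ge\int\underline\psi\,dB=\eta^*.$$

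*Step 2 (attainment).* Let $s(p)\le p$ be the smallest minimizer of $\psi$ on $[p_{\min},p]$. It is non-decreasing in $p$. Let $\nu$ be the image of the measure $dB$ under $s$, and set
$$z(p)=\phi(p_{\min})-\nu([p_{\min},p]).$$
Then $B(p)\le\nu([p_{\min},p])\le\phi(p_{\min})$, so $0\le z\le\phi$. The cost is $\int\psi(s(p))\,dB(p)=\eta^*$.

*Step 3 (Brier).* Here $\underline\psi=(\underline f/4)^{1/3}$ and $\underline\phi=(\underline f^{\,2}/2)^{1/3}$. Hence $\underline\psi\,d\underline\phi=\frac13\,d\underline f$. ∎

*Proof of Corollary 4.4.* Since $\underline\psi>0$, we have $\eta^*=0$ exactly when $\underline\phi$ is constant. The last sentence of the corollary is Theorem 4.2(1) with $\eta=0$. ∎

*Proof of Corollary 4.7.* By Theorem 4.2(1), every subsequence has a further subsequence that converges to a limit design with $\tau=\mathbf 1\{p>p_{\min}\}$. Along it, $S_n/\lambda_n\to\frac13\int(\tau-u)f$. This limit vanishes only if $u=\tau$, and that design has cost $f(p_{\min})/\kappa(p_{\min})$. This proves part 1. In part 2 the defect is zero, so $z$ is constant and $1-u=\phi(p_{\min})/\phi$ above $p_{\min}$. ∎

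### A.7 Theorem 4.5 and Example 4.6

*Proof of Theorem 4.5.*

*Step 1 (an upper bound).* Let $Y\ge0$ be $C^1$ on $(0,1)$, with $Y(0^+)=0$, a finite limit $Y(1^-)$, and $Y'\ge\max\{-\pi,\ell Y\}$. Take a limit design with $\sigma=0$, and put $v=1-u$ and $y=1-\tau$. Then $0\le y\le v\le1$ and $v'=-(v-y)\ell$. So almost everywhere
$$(Yv)'=y\,Y'+(v-y)(Y'-\ell Y)\ \ge\ -y\pi .\tag{A.3}$$
Integrating gives
$$\int\tau\pi=-L(1)-\int y\pi\ \le\ Y(1^-)-L(1).$$

*Step 2 (part 1).* The ratio $L/\phi$ is non-decreasing exactly where $-\pi\ge\ell L$. If this holds on all of $(0,1)$, then $L\ge0$, because $L$ is positive near $0$. Step 1 with $Y=L$ gives $V(0)\le0$, and $\tau=u=0$ attains $0$.

*Step 3 (part 2).* The differential equation is Lipschitz in $Y$, uniformly on compact subsets of $[p_{\min},1)$, so it has a unique solution there. By the hypothesis on $L/\phi$, it also holds below $p_{\min}$. The solution is positive, because $Y/\phi$ is non-decreasing. It is non-increasing above $p_{\min}$, because $\ell\le0$ there. So Step 1 applies.

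For the reverse inequality fix $t\in(p_{\min},1)$, and define
$$E=\{p\in(p_{\min},t):\ell Y>-\pi\},\qquad v(p)=\exp\int_{E\cap(p,1)}\ell\ \le1 .$$
Take $y=0$ on $E$ and $y=v$ elsewhere. This is a limit design with $\sigma=0$, and it has $v=1$ and $\tau=0$ on $[t,1)$. Equality holds in (A.3) on $(0,t)$, so its gain is $Y(t)-L(t)$. Now let $t\to1$.

Finally, $Y-L$ is non-decreasing. So $V(0)=0$ forces $Y=L$, that is, $-\pi\ge\ell L$ throughout. ∎

*Verification of Example 4.6.* The Brier row follows from Theorem 4.3 and (3.1). Under the log score,
$$\phi=(p(1-p))^{1/3},\qquad \psi=\phi^2,\qquad L=p\,(p_{\min}-p/2).$$
Thus $\eta^*=\int_0^{\phi(p_{\min})}s^2\,ds=p_{\min}(1-p_{\min})/3$.

The inequality $-\pi\ge\ell L$ reduces to
$$4p^2-(5+2p_{\min})p+4p_{\min}\ge0 .$$
The discriminant is $4p_{\min}^2-44p_{\min}+25$, which is non-positive for $\frac{11}2-2\sqrt6\le p_{\min}<1$. Theorem 4.5(1) gives the last row.

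For $p_{\min}=1/2$ the quadratic is $2(1-2p)(1-p)$, so Theorem 4.5(2) applies. Let $b>1/2$ solve $b(1-b)=1/(12\sqrt3)$, so that $\phi(b)=\phi(1/2)/\sqrt3$. Put
$$Y=\frac{\phi}{8\,\phi(1/2)}\ \text{ on }[\tfrac12,b],\qquad Y=L+b(1-b)\ \text{ on }[b,1).$$
The first expression equals $L$ at $1/2$, and both equal $1/(8\sqrt3)$ at $b$. For $p>1/2$, the inequality $\ell Y\ge-\pi$ is equivalent to $Y\le\frac32p(1-p)$. This holds on the first interval and is reversed on the second. So $Y$ solves the equation, and $V(0)=1/(12\sqrt3)$, while $W^*=1/8$.

Step 3 of the proof above, with any $t\ge b$, has $E=(1/2,b)$. It gives the design described in the example. ∎
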